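# Batch Value of Perfect Information: Short Proofs of Hardness and Additive Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the complexity of the *batch value of perfect information* (BVPI) in game trees whose leaf utilities are independent and have finite support. Shperberg, Shimony, and Felner showed that exact computation is NP-hard, and that additive error $\epsilon$ is achievable deterministically in time polynomial in the input size, $1/\epsilon$, and the utility span. We give short, complete proofs of both results. Hardness follows from one symmetric instance. The approximation rounds each leaf once and evaluates the rest of the tree exactly, so its error analysis reduces to a single inequality between numbers.

## 1 INTRODUCTION

A search algorithm can decide where to spend its effort by asking how much a computation is expected to improve the chosen move [Russell and Wefald, 1991]. Sometimes only several observations together can change that move. To handle such cases, [Shperberg *et al.*, 2017] introduced the BVPI of a set of leaves and used it to guide Monte-Carlo tree search. Their main theoretical result, for independent finite leaf distributions, has two parts. Computing the BVPI is NP-hard, and it has a deterministic additive approximation whose runtime is polynomial in the input size, the inverse error, and the utility span.

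Their proofs, given in outline, are the only earlier ones we know of. The hardness proof evaluates the BVPI on two trees and solves for a point probability. The approximation proof repeatedly shrinks intermediate distributions with a TRIM operator. It needs bounds on the support and error of TRIM, lemmas that carry inequalities between shifted cumulative distribution functions (CDFs) through each node type, and a final passage to the Wasserstein distance.

We prove both parts with no added assumptions. First, we choose the hard instance so that the gain from measuring is the indicator that a symmetric sum is positive (Section 3.1). Second, we move the chance probabilities into the leaves, so that the only remaining operations are max, min, and sum (Section 3.2). These operations preserve integers. Hence, once the leaves are rounded, the supports stay small and no further approximation is needed. The proof uses neither trimming nor any distance between distributions.

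## 2 BACKGROUND

We recall the model of [Shperberg *et al.*, 2017], and then the earlier techniques on which our proofs draw.

### 2.1 MEASUREMENTS IN GAME TREES

Let $T$ be a finite tree with MAX, MIN, and CHANCE internal nodes, whose root $r$ is a MAX node with at least two children. Write $ch(v)$ for the children of $v$. The edge from a CHANCE node to its child $c$ has probability $p(c)$. The leaves have independent random utilities $u(v)\in[U_{min},U_{max}]$, each specified by an explicit list $[p_1:u_1,\ldots,p_k:u_k]$ of probabilities and values. All input numbers are rationals written in binary. The *utility span* is $R=U_{max}-U_{min}$.

Measuring a set $S$ of leaves reveals their utilities, while every other leaf is valued at its mean. The resulting value of node $v$ is the random variable

$$
U_S(v)=\begin{cases}
u(v) & v \text{ is a leaf in } S\\
E[u(v)] & v \text{ is a leaf not in } S\\
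\max_{c\in ch(v)}U_S(c) & v \text{ is MAX}\\
\min_{c\in ch(v)}U_S(c) & v \text{ is MIN}\\
\sum_{c\in ch(v)}p(c)\,U_S(c) & v \text{ is CHANCE.}
\end{cases}\tag{1}
$$

The *current best move* $\alpha$ is a child of $r$ that maximizes the non-random value $U_\emptyset$, with ties broken arbitrarily. The BVPI is the expected gain from being allowed to abandon $\alpha$ after the measurements:

$$
\begin{aligned}
BVPI(S)&=E\Big[\max\Big(\max_{c\in ch(r)\setminus\{\alpha\}}U_S(c)-U_S(\alpha),\ 0\Big)\Big]\\
&=E[U_S(r)]-E[U_S(\alpha)].
\end{aligned}\tag{2}
$$

The second line holds because $\max(y-x,0)=\max(x,y)-x$.

### 2.2 RELATED TECHNIQUES

Trimming comes from [Cohen *et al.*, 2015], who approximate deadline probabilities in trees of max and sum nodes, and also show that the expected value of such a tree is NP-hard to compute. Moving a value slightly can carry much probability across a deadline, so plain rounding does not give their guarantee. Eq. 2 involves only expectations, for which small movements are harmless.

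Scaling and rounding the input before running an exact dynamic program is the classical approach to Knapsack [Ibarra and Kim, 1975]. A Knapsack-style scheme on game trees with chance nodes appears in [Bošanský *et al.*, 2015], for computing Stackelberg strategies. Absorbing chance probabilities into leaf payoffs is standard for extensive-form games [von Stengel, 1996], and is used by [Berker *et al.*, 2026] for a different, ratio-based value of information. Our approximation proof combines this device with Knapsack rounding.

Our reduction keeps the source problem and the tree shape of [Shperberg *et al.*, 2017], and changes the utilities. The symmetry argument for random signed sums is folklore.

## 3 COMPLEXITY OF THE BVPI

### 3.1 EXACT COMPUTATION

The only external result we use is the NP-completeness of Partition [Garey and Johnson, 1979, SP12]: given positive integers $a_1,\ldots,a_n$, decide whether some choice of signs gives $\sum_i\pm a_i=0$.

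**Theorem 1.** *Computing $BVPI(S)$ is NP-hard. It is already NP-hard to decide whether $BVPI(S)<\frac12$ in trees of depth three whose uncertain leaves are two-valued and lie under a single move.*

**Proof:** Given a Partition instance, build the tree

$$
\mathrm{MAX}\Big(1,\ \mathrm{MIN}\big(2,\ \mathrm{CHANCE}(\ell_1,\ldots,\ell_n)\big)\Big).
$$

Here $1$ and $2$ are leaves of known utility, each chance edge has probability $\frac1n$, and leaf $\ell_i$ has distribution $[\frac12:-2na_i,\ \frac12:2na_i]$. Let $S=\{\ell_1,\ldots,\ell_n\}$. Every $\ell_i$ has mean $0$, so $\alpha$ is the leaf of utility $1$.

After the measurements, the CHANCE node has value $X=2\sum_i\pm a_i$, with independent uniform signs. As $X$ is an even integer, the gain $\max(\min(2,X)-1,0)$ equals $1$ if $X>0$, and $0$ otherwise. Since $X$ is symmetric about $0$,

$$
BVPI(S)=P(X>0)=\frac{1-P(X=0)}{2}.\tag{3}
$$

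This is less than $\frac12$ exactly when a partition exists. □

**Example 1.** *For the integers $1,2,3$, two of the eight signed sums vanish, so the BVPI is $\frac38$. For $1,2,4$, none vanishes, so the BVPI is $\frac12$.*

### 3.2 DETERMINISTIC APPROXIMATION

A nonnegative factor can be moved inside a max, a min, or a sum. Doing so repeatedly carries all the chance probabilities down to the leaves.

**Example 2.** *The tree value*

$$\tfrac13\max(x,y)+\tfrac23\min\big(z,\ \tfrac12s+\tfrac12t\big)$$

*can be written as*

$$\max\big(\tfrac x3,\tfrac y3\big)+\min\big(\tfrac{2z}3,\ \tfrac s3+\tfrac t3\big).$$

*If the five weighted leaves are rounded to a common grid, every intermediate value of the second expression lies on that grid.*

In general, let $w(v)\in[0,1]$ be the product of the chance probabilities on the path from $r$ to $v$. Let $\mathrm{op}_v$ denote max, min, or *unweighted* sum, according as $v$ is a MAX, MIN, or CHANCE node. Let $L(v)$ be the number of leaves in the subtree rooted at $v$, and put $L=L(r)$.

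Algorithm 1: BVPI by Leaf Rounding

```
1  find α, and subtract U_min from all leaf utilities
2  K ← L·⌈1/ε⌉
3  foreach node v, bottom up, do
4      compute the exact distribution of
           Z(v) = ⌊K·w(v)·U_S(v)⌋             if v is a leaf
           Z(v) = op_v( Z(c) : c ∈ ch(v) )    otherwise
5  return B = ( E[Z(r)] − E[Z(α)] ) / K
```

**Theorem 2.** *Let $T$ be a game tree with independent leaf utilities of finite support, let $S$ be any set of its leaves, and let $\epsilon>0$. Algorithm 1 deterministically returns a number $B$ with $|BVPI(S)-B|\le\epsilon$, in time polynomial in the explicit description size of $T$, $1/\epsilon$, and the utility span $R$.*

**Proof:** Line 1 shifts all node values by the same constant, which leaves Eq. 2 unchanged. So we may assume that $0\le U_S(v)\le R$ for all $v$.

**(1) Error.** Define $Y(v)=K\,w(v)\,U_S(v)$. A child $c$ of a MAX or MIN node $v$ has $w(c)=w(v)\ge0$, and a child of a CHANCE node has $w(c)=w(v)p(c)$. Multiplying Eq. 1 by $Kw(v)$ therefore gives

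$$Y(v)=\mathrm{op}_v\big(Y(c):c\in ch(v)\big),$$

the same recursion as for $Z$. For every outcome of the measurements,

$$
Z(v)\ \le\ Y(v)\ \le\ Z(v)+L(v).\tag{4}
$$

At a leaf this holds because $Z(v)=\lfloor Y(v)\rfloor$. It passes from children to parent because raising the arguments of a max, min, or sum by amounts in $[0,L(c)]$ raises the result by an amount between $0$ and $\sum_cL(c)=L(v)$.

Since $w(r)=w(\alpha)=1$, Eq. 2 gives

$$
K\big(BVPI(S)-B\big)=E[Y(r)-Z(r)]-E[Y(\alpha)-Z(\alpha)].
$$

By Eq. 4, both expectations lie in $[0,L]$. Thus $|BVPI(S)-B|\le L/K\le\epsilon$.

**(2) Runtime.** Each $Z(v)$ is an integer with $0\le Z(v)\le Y(v)\le KR$, so its distribution is a table with at most $KR+1$ entries. At a leaf, the table is obtained directly from the input list. At an internal node, merge the children one at a time using

$$
P\big(\mathrm{op}_v(A,A')=k\big)=\sum_{i,j\,:\ \mathrm{op}_v(i,j)=k}P(A=i)\,P(A'=j),\tag{5}
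$$

where $A$ is the partial result and $A'$ is the variable of the next child. These are independent, since they depend on disjoint sets of leaves. Partial results also lie in $[0,KR]$: a partial max or min is the value of a child, and a partial sum is at most $Z(v)$. The whole tree requires $L-1$ merges, and hence $O(L(KR+1)^2)$ arithmetic operations.

The numbers involved are short. Let $D$ be the product of the denominators of all numbers in the description of $T$, counted with repetition, so that $D$ has polynomially many bits. Every table entry, and every product and partial sum in Eq. 5, is the probability of an event determined by the leaf utilities. It is therefore a multiple of $1/D$ in $[0,1]$. The weights $w(v)$ and the values $U_\emptyset(v)$, which give the leaf means and $\alpha$, are also multiples of $1/D$, and each takes one pass over the tree. Thus the algorithm uses polynomially many bit operations. □

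Note that the dependence on $1/\epsilon$ cannot be made polylogarithmic unless P = NP, and neither can the dependence on $R$. The value in Eq. 3 is either $\frac12$ or at most $\frac12-2^{-n-1}$, so error $\epsilon=2^{-n-3}$ suffices to decide Partition. Scaling the utilities and $\epsilon$ by a common factor, we can make either $R=1$ or $\epsilon=1$ while keeping all numbers of polynomial length.

The argument also gives the extension to continuous distributions mentioned in [Shperberg *et al.*, 2017]. Assume that the utilities lie in $[0,R]$, that $\alpha$ is given, and that exact CDF evaluations and arithmetic operations count as single steps. A measured leaf with continuous CDF $F$ and $w(v)>0$ has the table

$$P(Z(v)=k)=F\Big(\frac{k+1}{Kw(v)}\Big)-F\Big(\frac{k}{Kw(v)}\Big),$$

and $Z(v)=0$ if $w(v)=0$. At an unmeasured leaf, replace the mean by $E\big[\lfloor Ku(v)\rfloor\big]/K$, which is computed from the CDF in the same way and is too low by at most $1/K$. Eq. 4 then holds with $2L(v)$ in place of $L(v)$, so doubling $K$ gives error at most $\epsilon$.

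## 4 CONCLUSION

We gave self-contained proofs of the two complexity results of [Shperberg *et al.*, 2017]. Hardness rests on one symmetry identity (Eq. 3), and the approximation guarantee on one pointwise inequality (Eq. 4). Both theorems concern evaluating a given batch, and do not address choosing the best one. Whether leaf rounding is fast enough for use inside real-time Monte-Carlo tree search is an empirical question that we have not examined.
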